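# A Nearly Quadratic Lower Bound on the Number of Variables in Strong Compact Formulations of the Node-Weighted Dominating Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Node-Weighted Dominating Steiner Problem asks for a cheapest connected node set that dominates given terminals. Bley, Ljubić and Maurer model it with one variable per node and exponentially many node-cut inequalities. Flow models reach the same linear programming bound with polynomially many inequalities, but with many more variables. We ask whether a model can be economical in both respects.

For linear models that may depend on the graph and the terminals, but not on the weights, the worst-case answer is no. For every $\delta\in(0,1)$ we construct arbitrarily large instances with $n$ nodes and at most $3n$ edges on which every model with at most $n^{2-\delta}$ variables and at most $\exp(n^{\delta/4})$ inequalities misses the node-cut bound by a factor $n^{\Omega(\delta^2)}$ for some 0/1 weights. The exponent 2 is optimal for graphs with $O(n)$ edges. On a second family of graphs, a model of polynomial size needs $\Omega(n^{21/20}/\log^{8/5}n)$ variables to reach the node-cut bound for all 0/1 weights. This holds already for two terminals, and also when all nodes are terminals.

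## 1 Introduction

An instance of the Node-Weighted Dominating Steiner Problem (NWDSTP) consists of a connected graph $G=(V,E)$ with $n$ nodes and $m$ edges and a set $T\subseteq V$ of at least two terminals. A node set $I$ is *feasible* if $G[I]$ is connected and every terminal lies in $I$ or has a neighbor in $I$. Given node weights $c$, one seeks a feasible set of least weight. The problem models the placement of core nodes in communication networks. For $T=V$ it is the Minimum Connected Dominating Set Problem.

Bley, Ljubić and Maurer [3] argue that a problem whose costs lie only on the nodes should have a *thin* model, that is, one with $O(n)$ variables. Their model enforces connectivity by node-cut inequalities. Similar models have been very successful for Steiner trees [9], and the integrality gap for $T=V$ was studied by Ene, Korula and Vakilian [7]. However, the model of [3] is not *compact*, as it can have exponentially many inequalities. Multi-commodity flow models [11, 17] are compact and at least as strong, but they are not thin. Single-commodity flow models are compact, and thin on sparse graphs, but their bounds are poor. This suggests the following question.

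*Can a formulation of NWDSTP be thin, compact, and about as strong as the node-cut model?*

Most lower bounds for extended formulations count inequalities. Examples are the results of Yannakakis [18] and Fiorini et al. [8], and the recent near-cubic bound for the spanning tree polytope [19]. Such bounds do not decide our question, since compact formulations of the required strength exist. Kaibel and Weltge [13] proved exponential bounds for integer programs without additional variables. The restricted nonnegative rank of Gillis and Glineur [10] likewise concerns the case where the dimension may not grow.

The closest work is that of Conforti, Di Summa and Faenza [6]. They show that a compact formulation of the convex hull of two polytopes in $\mathbb R^d$ can require $\Omega(d)$ additional variables, and $\Omega(d/\log d)$ if an approximation suffices. Their proof counts faces: an extension with $N$ facets of a polytope with $f$ facets needs $\Omega(\log f/\log N)$ additional variables. The node-cut relaxation has only $2^{O(n)}$ facets, so this count cannot exclude a thin formulation of it.

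In this paper we answer the question negatively by bounding the rank of the slack functions of a formulation. On suitable sparse graphs, even $n^{2-\delta}$ variables and subexponentially many inequalities lose a polynomial factor against the node-cut bound. This covers every model with a constant number of variables per node and edge, whatever polynomial family of valid inequalities is added to it. As usual for extended formulations, the constraints must be fixed before the weights are known.

Section 2 defines formulations and recalls that $O(nm)$ variables suffice. Section 3 collects three general lemmas. In Section 4 we prove the nearly quadratic lower bound, using instances with many terminals. In Section 5 we prove a smaller, but still superlinear, bound that applies to two terminals and to $T=V$, for compact formulations that reach the node-cut bound without loss. Section 6 lists what remains open.

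## 2 Linear programming formulations

We use the notation of [3]. The set $\Gamma_v$ consists of $v$ and its neighbors, $\chi^S$ is the characteristic vector of $S$, and $y(S)=\sum_{v\in S}y_v$. The family $\mathcal S_{k\ell}$ consists of the *$k,\ell$-separators*, that is, the sets $S\subseteq V\setminus\{k,\ell\}$ such that $k$ and $\ell$ lie in different components of $G-S$. The node-cut relaxation is the set of all $y\in[0,1]^V$ with

$$
\begin{aligned}
y(S)&\ge y_k+y_\ell-1 && k,\ell\notin T,\ S\in\mathcal S_{k\ell}, &&(1)\\
y(S)&\ge y_k && k\notin T,\ \ell\in T,\ S\in\mathcal S_{k\ell}, &&(2)\\
y(S)&\ge 1 && k,\ell\in T,\ S\in\mathcal S_{k\ell}, &&(3)\\
y(\Gamma_v)&\ge 1 && v\in T. &&(4)
\end{aligned}
$$

The minimum of $c^\top y$ over this set is the *node-cut bound*.

**Definition 2.1.** A *formulation* of $(G,T)$ with $q$ variables and $N$ inequalities consists of a polyhedron $Q\subseteq\mathbb R^q$ and an affine map $\pi:\mathbb R^q\to\mathbb R^V$. The polyhedron is given by $N$ inequalities and any number of equations, and $\chi^I\in\pi(Q)$ must hold for every feasible set $I$. The *bound* of the formulation for weights $c$ is
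$$\operatorname{val}(c)=\inf\{c^\top\pi(z)\mid z\in Q\}.$$

The coefficients may be arbitrary real numbers, and the formulation need not be efficiently constructible. A model that represents only the inclusion-minimal feasible sets can be turned into a formulation by adding $n$ variables $y\ge\pi(z)$. This does not change its bound for $c\ge0$.

The following construction adapts the standard directed flow model [11, 17].

**Proposition 2.2.** *Every instance has a formulation with $O(nm)$ variables and inequalities whose bound is at least the node-cut bound for all weights.*

*Proof.* Replace each edge by two opposite arcs, and let $\delta^-(C)$ be the set of arcs entering $C$. Take $y\in[0,1]^V$, root variables $r_v\ge0$ and arc variables $x\ge0$, subject to $r(V)=1$ and $r_v+x(\delta^-(v))=y_v$ for all $v$. Join an artificial source to each node $v$ by an arc of capacity $r_v$, and give the other arcs the capacities $x$.

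For each $w\in T$, require a flow of value $d_w=1$ from the source to the set $\Gamma_w$. For each $w\notin T$, require a flow of value $d_w=y_w$ to $\{w\}$. Each flow has its own variables and obeys the capacities separately. For a feasible set $I$, a spanning arborescence of $G[I]$ yields a solution with $y=\chi^I$.

Every set $C$ containing the sinks of $w$ satisfies $r(C)+x(\delta^-(C))\ge d_w$. For $w\in T$ and $C=\Gamma_w$, this gives (4). Now let $S\in\mathcal S_{k\ell}$, and let $C_k$ be the component of $G-S$ containing $k$. Add the inequalities for $k$ with $C=C_k\cup S$ and for $\ell$ with $C=V\setminus C_k$. The two arc sets are disjoint, and all their arcs end in $S$. Hence $d_k+d_\ell\le1+y(S)$, which gives (1)–(3). □

Our lower bounds use only the inequalities (3). They therefore remain valid if the node-cut bound is replaced by the stronger bound that includes the lifted partition inequalities of [3].

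## 3 Basic properties

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The first lemma is the factorization argument of Yannakakis [18], with the dimension recorded.

**Lemma 3.1.** *Consider a formulation with $q$ variables and $N$ inequalities, and a nonempty family $\mathcal I$ of feasible sets. There are a subspace $W\subseteq\mathbb R^{\mathcal I}$ of dimension at most $q+1$ and nonnegative functions $g_0,\dots,g_N\in W$ such that the following holds for every $S\subseteq V$.*

*(i) The function $I\mapsto|I\cap S|$ lies in $W$.*

*(ii) If $\operatorname{val}(\chi^S)\ge\mu$, then $I\mapsto|I\cap S|-\mu$ is a nonnegative combination of $g_0,\dots,g_N$.*

*Proof.* For each $I\in\mathcal I$, fix $z^I\in Q$ with $\pi(z^I)=\chi^I$. Let $W$ consist of the functions $I\mapsto h(z^I)$ with $h$ affine. Let $g_0=1$, and let $g_i(I)$ be the slack of $z^I$ in the $i$-th inequality. Then (i) is immediate, and (ii) is the affine form of Farkas' lemma. □

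Next, we recall a standard entropy estimate (see [12]).

**Lemma 3.2.** *Let $U$ be a random subset of $[K]=\{1,\dots,K\}$ that takes each value with probability at most $C2^{-K}$. Then at most $200\ln C$ elements $v$ satisfy $|\Pr(v\in U)-\frac12|>\frac1{20}$.*

*Proof.* The entropy of $U$ is at least $K\ln2-\ln C$. By subadditivity and Pinsker's inequality, it is at most $\sum_v\bigl(\ln2-2(\Pr(v\in U)-\frac12)^2\bigr)$. □

The last lemma is needed only in Section 5. It shows that, after a change of low rank, no vector of a subspace is concentrated on one block of coordinates. For blocks of size one it is due to Cohen et al. [5].

**Lemma 3.3.** *Let a finite set $\mathcal E$ be partitioned into blocks, let $W\subseteq\mathbb R^{\mathcal E}$ be a subspace, and let $0<\beta<1$. There is a symmetric block-diagonal matrix $M$ with $0\preceq M\preceq\mathrm{Id}$ and $\operatorname{rank}(\mathrm{Id}-M)\le\dim W/\beta$ such that the orthogonal projection $\Pi$ onto $MW$ satisfies*
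$$\|\Pi u\|^2\le\beta\|u\|^2\qquad\text{for every $u$ supported on a single block.}$$

*Proof.* Let the columns of $B$ be a basis of $W$, and let $\eta>0$. Minimize
$$\ln\det(\eta\,\mathrm{Id}+B^\top\Theta B)-\beta\ln\det\Theta$$
over the symmetric block-diagonal matrices with $0\prec\Theta\preceq\mathrm{Id}$. The first term is bounded below, so the objective tends to infinity as $\det\Theta\to0$. Hence a minimizer $\Theta$ exists. Put
$$M=\Theta^{1/2},\qquad\Sigma=\eta\,\mathrm{Id}+B^\top\Theta B,\qquad X=MB\Sigma^{-1}B^\top M.$$
Then $X\succeq0$ and $\operatorname{tr}X\le\dim W$.

Let $u$ be a unit vector supported on one block. The derivative of the objective along $\Theta+\varepsilon Muu^\top M$ at $\varepsilon=0$ is $u^\top Xu-\beta$. Small negative $\varepsilon$ are feasible, so $u^\top Xu\le\beta$. If $u$ is an eigenvector of $\Theta$ with eigenvalue below 1, then small positive $\varepsilon$ are feasible too, and equality holds. Summing over an orthonormal system of such eigenvectors gives $\beta\operatorname{rank}(\mathrm{Id}-M)\le\dim W$.

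For $x=B\xi$, the Cauchy–Schwarz inequality yields
$$\langle u,Mx\rangle^2\le(u^\top Xu)(\xi^\top\Sigma\xi)\le\beta\bigl(\eta\|\xi\|^2+\|Mx\|^2\bigr).$$
Let $\eta\to0$ along a sequence for which $M$ converges. The limit satisfies the rank bound, and $\langle u,Mx\rangle^2\le\beta\|Mx\|^2$ for all $x\in W$. Choosing $x$ with $Mx=\Pi u$ completes the proof. □

## 4 Approximating the model inequalities on sparse graphs

### 4.1 The instances

Fix a prime $p\ge7$ and an integer $j\ge4$. Let $\mathcal M$ be the set of $j\times j$ matrices over $\mathbb F_p$, and put
$$K=|\mathcal M|=p^{j^2},\qquad\mu=\frac6{p-1}\le1.$$
Let $H=\{(u,w)\in\mathbb F_p^j\times\mathbb F_p^j\mid u\ne0\}$. For $X\in\mathcal M$, let $J_X=\{(u,Xu)\mid u\ne0\}\subseteq H$. The sets $J_X$ and $J_Y$ intersect if and only if $X-Y$ is singular.

The graph $G_{p,j}$ consists of

- a root $r$ and the elements of $H$, which we call hubs;
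- for each $v\in[K]$, a node $a_v$ adjacent to $r$;
- for each $v\in[K]$ and $h\in H$, a node $\ell_{v,h}$ adjacent to $a_v$ and $h$;
- for each $X\in\mathcal M$, a node $t_X$ adjacent to all hubs in $J_X$, and a node $b_X$ adjacent to $t_X$ and $r$.

The terminals are $r$ and the nodes $t_X$. With $d=|H|=p^{2j}-p^j$, we have
$$n=K(d+3)+d+1\le K^{1+2/j},\qquad m=K(2d+p^j+2)\le3n.\tag{5}$$

For $X\in\mathcal M$ and $U\subseteq[K]$, define
$$S(X,U)=\{b_X\}\cup\{t_{X'}\mid X'\ne X\}\cup\{a_v\mid v\in U\}\cup\{\ell_{v,h}\mid v\notin U,\ h\in J_X\}.$$
We call the $K2^K$ vectors $\chi^{S(X,U)}$ the *separator weights*.

**Lemma 4.1.** *For each separator weight, the optimum of NWDSTP and the node-cut bound both equal 1.*

*Proof.* The component of $t_X$ in $G_{p,j}-S(X,U)$ consists of $t_X$, the hubs in $J_X$, and the nodes $\ell_{v,h}$ with $v\in U$ and $h\in J_X$. Thus $S(X,U)$ is a $t_X,r$-separator, and both values are at least 1 by (3). The feasible set $\{r\}\cup\{b_Y\mid Y\in\mathcal M\}$ has weight 1. □

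For fixed $X$, the inequalities $y(S(X,U))\ge1$ together bound a sum of $K$ minima from below, one minimum for each $v$. The obvious linearization therefore uses $K^2$ variables in total. We will show that few of them can be saved, even if the right-hand side is lowered from 1 to $\mu$.

### 4.2 A test for singularity

The rank bound rests on the Fourier transform of the set of invertible matrices. This tool comes from the communication complexity of matrix singularity, studied by Sun and Wang [16], Li et al. [14], and Sherstov and Storozhenko [15]. We prove the one-sided estimate that we need.

**Lemma 4.2.** *There is a function $\psi:\mathcal M\to\mathbb R$ with the following properties.*

*(i) The matrix $\Psi=(\psi(X-Y))_{X,Y\in\mathcal M}$ has $\|\Psi\|=Kp^{-\binom j2}$.*

*(ii) If $f:\mathcal M\to\mathbb R$ satisfies $\mu\le f\le2$ on singular matrices and $f\le0$ on invertible matrices, then $\sum_X\psi(X)f(X)\ge\mu K/2$.*

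*Proof.* Let $\omega=e^{2\pi i/p}$, write $\mathrm{GL}_s=\mathrm{GL}_s(\mathbb F_p)$ with $|\mathrm{GL}_0|=1$, and set
$$\psi(X)=(-1)^{j-1}p^{-\binom j2}\sum_{Z\in\mathrm{GL}_j}\omega^{\operatorname{tr}(ZX)}.$$
The characters of the additive group $\mathcal M$ form an orthogonal eigenbasis of $\Psi$. The eigenvalue of $Y\mapsto\omega^{\operatorname{tr}(ZY)}$ has modulus $Kp^{-\binom j2}$ if $Z$ is invertible, and it is zero otherwise. This proves (i). Taking $Z=0$ shows that $\sum_X\psi(X)=0$.

The sum over $Z$ depends only on the rank $\varrho$ of $X$, and it equals
$$\Phi(j,\varrho)=\sum_{Z\in\mathrm{GL}_j}\omega^{Z_{11}+\dots+Z_{\varrho\varrho}}.$$
Let $\varrho\ge1$. Adding $\lambda$ times row $i\ge2$ to the first row of $Z$ changes the exponent by $\lambda Z_{i1}$. Hence the terms in which some $Z_{i1}$ with $i\ge2$ is nonzero cancel. In the remaining terms $Z_{11}\ne0$, the rest of the first row is arbitrary, and the lower right block is invertible. Therefore $\Phi(j,\varrho)=-p^{j-1}\Phi(j-1,\varrho-1)$. Since $\Phi(s,0)=|\mathrm{GL}_s|$, we obtain
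$$\psi(X)=(-1)^{s+1}p^{-\binom s2}|\mathrm{GL}_s|\qquad\text{if }\dim\ker X=s.$$

Let $m_s=\frac1K\sum_{\dim\ker X=s}|\psi(X)|$. A kernel of dimension $s$ has $|\mathrm{GL}_s|$ ordered bases. There are at most $p^{js}$ independent $s$-tuples of vectors, and each is annihilated by $Kp^{-js}$ matrices. So at most $K/|\mathrm{GL}_s|$ matrices have a kernel of dimension $s$, and $m_s\le p^{-\binom s2}$. It follows that $\sum_{s\ge2}m_s\le\frac1{p-1}=\frac\mu6$. Moreover, $\sum_X\psi(X)=0$ gives
$$\sum_{s\text{ odd}}m_s\ge m_0=\prod_{i=1}^j(1-p^{-i})\ge1-\frac1{p-1}\ge\frac56.$$
Invertible matrices contribute nonnegative terms in (ii). Thus $\frac1K\sum_X\psi(X)f(X)\ge\frac56\mu-2\cdot\frac\mu6=\frac\mu2$. □

### 4.3 The lower bound

**Theorem 4.3.** *Consider a formulation of the instance on $G_{p,j}$ with $q$ variables and $N$ inequalities, and let $L=200\ln(K^2(N+1))$. The fraction of separator weights $c$ with $\operatorname{val}(c)\ge\mu$ is at most*
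$$\frac1K+\frac{(q+1)L}{K^{2-4/j}}.$$

*Proof.* There are three parts. We first extract many functions from the formulation that detect singularity. We then show that they interfere little with each other, and finally we bound their rank.

For $v\in[K]$ and $Y\in\mathcal M$, the set
$$I_{v,Y}=\{r,a_v\}\cup J_Y\cup\{\ell_{v,h}\mid h\in J_Y\}\cup\{b_X\mid J_X\cap J_Y=\emptyset\}$$
is feasible. With $\iota=|J_X\cap J_Y|$, we have
$$|I_{v,Y}\cap S(X,U)|=\begin{cases}1&\text{if }v\in U,\ \iota\ge1,\\ \iota&\text{if }v\notin U,\ \iota\ge1,\\ 2&\text{if }v\in U,\ \iota=0,\\ 1&\text{if }v\notin U,\ \iota=0.\end{cases}\tag{6}$$
All these values are at most $\Lambda=p^j$. Apply Lemma 3.1 to the $K^2$ sets $I_{v,Y}$. Discard the $g_i$ that vanish identically, and scale the others to have maximum 1.

Call $U$ *good for $X$* if $\operatorname{val}(\chi^{S(X,U)})\ge\mu$. Call $X$ *rich* if at least $2^K/K$ sets are good for it, and let $K'$ be the number of rich matrices. The fraction in the theorem is at most $1/K+K'/K$, so we may assume $K'\ge1$.

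**Part 1.** Fix a rich $X$. For each good $U$, Lemma 3.1 gives
$$\sigma_U(I):=|I\cap S(X,U)|-\mu=\sum_i\lambda_i(U)g_i(I)$$
with $\lambda_i(U)\ge0$. Our scaling implies $\lambda_i(U)\le\Lambda$.

Let $U$ be uniformly distributed over the good sets. Call $v$ *balanced* if $0.45\le\Pr(v\in U)\le0.55$. By Lemma 3.2, at least $K-200\ln K\ge K/2$ elements are balanced. For balanced $v$, put
$$w^+_{iv}=\mathbb E[\lambda_i(U)\mid v\in U],\qquad w^-_{iv}=\mathbb E[\lambda_i(U)\mid v\notin U],$$
$$\varphi_v=\sum_i\max\{0,\ w^-_{iv}-2w^+_{iv}\}\,g_i.$$
Since the $g_i$ are nonnegative, we have pointwise
$$\max\bigl\{0,\ \mathbb E[\sigma_U\mid v\notin U]-2\,\mathbb E[\sigma_U\mid v\in U]\bigr\}\le\varphi_v\le\mathbb E[\sigma_U\mid v\notin U]\le\Lambda.\tag{7}$$
The function
$$f_{X,v}(I)=|I\cap\{\ell_{v,h}\mid h\in J_X\}|-\varphi_v(I)$$
lies in $W$. From (6) and (7) we get
$$f_{X,v}(I_{v,Y})\in\begin{cases}[\mu,2]&\text{if $X-Y$ is singular,}\\ [-1,0]&\text{otherwise.}\end{cases}\tag{8}$$
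For $v'\ne v$, we have $f_{X,v}(I_{v',Y})=-\varphi_v(I_{v',Y})$.

**Part 2.** We show that every $g_i$ of noticeable weight occurs in only a few of the $\varphi_v$. Treating the coefficients $\lambda_i$ as densities of high entropy follows Chan et al. [4].

Let $\bar\lambda_i=\mathbb E\lambda_i(U)$, and let $B_i$ be the set of balanced $v$ with $w^-_{iv}>2w^+_{iv}$. Suppose that $\bar\lambda_i\ge\Lambda/(K(N+1))$, and choose a good set with probability proportional to $\lambda_i$. Each set then has probability at most $K^2(N+1)2^{-K}$. Each $v\in B_i$ belongs to the chosen set with probability at most $0.55/(0.55+2\cdot0.45)<0.45$. Lemma 3.2 yields $|B_i|\le L$.

For every other $i$, we have $\bar\lambda_i|B_i|\le\Lambda/(N+1)$. Moreover, $w^-_{iv}\le3\bar\lambda_i$ for balanced $v$, and $\sum_i\bar\lambda_ig_i=\mathbb E\sigma_U\le\Lambda$. Summing over the balanced $v$, we obtain
$$\sum_v\varphi_v\le3\sum_i\bar\lambda_i|B_i|\,g_i\le3L\Lambda+3\Lambda\le4L\Lambda.$$
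Together with (7) and (8), this gives
$$\sum_vf_{X,v}(I_{v',Y})^2\le4+4L\Lambda^2\le5L\Lambda^2\qquad\text{for all }v',Y.\tag{9}$$

**Part 3.** Let $F$ be the matrix whose rows are the functions $f_{X,v}$, with $X$ rich and $v$ balanced for $X$. It has at least $K'K/2$ rows, and its rank is at most $q+1$. By (9), $\|F\|_F^2\le5K'K^2L\Lambda^2$.

Define a matrix $\Psi'$ of the same shape. Its entry in row $(X,v)$ and column $I_{v',Y}$ is $\psi(X-Y)$ if $v=v'$, and zero otherwise. It is a submatrix of a block-diagonal matrix with $K$ copies of $\Psi$, so $\|\Psi'\|\le Kp^{-\binom j2}$.

By (8) and Lemma 4.2, each row contributes at least $\mu K/2$ to the entrywise inner product $\langle F,\Psi'\rangle$. The sum of the singular values of $F$ is at most $\sqrt{q+1}\,\|F\|_F$. Hence
$$\frac{\mu K'K^2}4\le\langle F,\Psi'\rangle\le Kp^{-\binom j2}\sqrt{q+1}\,\sqrt{5K'K^2L\Lambda^2}.$$
Squaring and using $80/\mu^2\le p^j$, we find
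$$q+1\ge\frac{\mu^2K'K}{80Lp^{3j}}\ge\frac{K'K^{1-4/j}}L.$$
This is the required bound on $K'/K$. □

**Corollary 4.4.** *Let $0<\delta<1$, $j=\lceil16/\delta\rceil$ and $\gamma=1/(j+1)^2$. Let $p$ be a prime that is sufficiently large in terms of $\delta$, and let $n$ be the number of nodes of $G_{p,j}$. Every formulation of this instance with at most $n^{2-\delta}$ variables and at most $\exp(n^{\delta/4})$ inequalities satisfies*
$$\operatorname{val}(c)<n^{-\gamma}$$
*for all but a fraction $O(n^{-\delta/4})$ of the separator weights $c$. The node-cut bound is 1 for all of them.*

*Proof.* By (5), we have $K\ge\sqrt n$ and $K^{2-4/j}\ge n^{2-8/j}\ge n^{2-\delta/2}$. Also $L=O(n^{\delta/4})$, so the fraction in Theorem 4.3 is $O(n^{-\delta/4})$. Finally, $p\ge n^{1/(j^2+2j)}$, and thus $\mu\le n^{-\gamma}$ for large $p$. □

By Proposition 2.2, graphs with $m=O(n)$ have formulations of full strength with $O(n^2)$ variables and inequalities. The exponent 2 is therefore optimal for such graphs. Since almost all separator weights are affected, choosing the formulation at random does not help either.

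## 5 Two terminals and connected dominating sets

In Section 4, the need for variables came from the many terminals. We now show that the inequalities (3) for a single pair of terminals can already require a superlinear number of variables in a compact formulation.

Take a projective plane with $D\ge3$ points on each line. Such a plane exists whenever $D-1$ is a prime power. It has a set $A$ of $\nu=D^2-D+1$ lines and a set $B$ of $\nu$ points. Let $\mathcal E$ be the set of its $\nu D$ incidences $ab$, where $a\in A$ and $b\in a$. The graph $G_D$ arises from the incidence graph $(A\cup B,\mathcal E)$ by adding a node $s$ adjacent to all lines and a node $t$ adjacent to all points. It has $n=2\nu+2$ nodes.

For $Z\subseteq B$, let $A(Z)$ be the set of lines that meet $Z$. Then $S_Z=A(Z)\cup(B\setminus Z)$ is an $s,t$-separator.

**Theorem 5.1.** *Let $T$ be any terminal set in $G_D$ that contains $s$ and $t$. Suppose that a formulation with $q$ variables and $N$ inequalities has $\operatorname{val}(\chi^{S_Z})\ge1$ for all $Z\subseteq B$. Then, with $L=\lceil\log_2(N+1)\rceil+10$,*
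$$q+1\ge\frac{\nu^{21/20}}{120\,L^{8/5}}.$$

*Proof.* For each $e=ab\in\mathcal E$, the set $I_e=\{s,a,b,t\}$ is connected and dominates all nodes. Lemma 3.1, applied to these sets, gives $W\subseteq\mathbb R^{\mathcal E}$ and $g_0,\dots,g_N$. For every $Z$, the function
$$\sigma_Z(ab)=|I_{ab}\cap S_Z|-1=\begin{cases}1&\text{if $a$ meets $Z$ and }b\notin Z,\\0&\text{otherwise}\end{cases}$$
is a nonnegative combination of the $g_i$.

Partition $\mathcal E$ into blocks, one for each line. For $x\in\mathbb R^{\mathcal E}$, let $x_a$ agree with $x$ on the block of $a$ and vanish elsewhere. Let $\mathbf 1_a$ be the indicator of this block, and let $\mathbf 1_e$ be the unit vector of $e$. By Lemma 3.1(i), all $\mathbf 1_a$ lie in $W$, so $\kappa:=(q+1)/\nu\ge1$.

As $D^2\ge\nu$, it suffices to prove $\kappa\ge D^{1/10}/(120L^{8/5})$. We may assume $\varepsilon:=10L\kappa/D\le\frac12$, since otherwise this already holds.

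We rescale $W$, choose $Z$ at random, and show that all terms in the decomposition of $\sigma_Z$ become short. If $\kappa$ is small, they are too short to account for the isolated zeros of $\sigma_Z$. Rescaling in order to exploit small pairwise intersections is in the spirit of Barak et al. [2].

**Part 1: Two rescalings.** Apply Lemma 3.3 to $W$ with $\beta=1/(4L)$. This gives a matrix $M$ and the projection $\Pi$ onto $MW$, with $\operatorname{tr}\Pi\le\kappa\nu$. The range $W'$ of $\mathrm{Id}-M$ has dimension at most $4L\kappa\nu$. The vector $M\mathbf 1_a$ is supported on one block and fixed by $\Pi$, so it is zero. Hence $\mathbf 1_a\in W'$.

Apply Lemma 3.3 again, now to $W'$, with blocks of size one and $\beta=\varepsilon$. We obtain a diagonal matrix $\Omega$ with at most $4L\kappa\nu/\varepsilon=0.4\,\nu D$ diagonal entries different from 1. The projection $R$ onto $\Omega W'$ has all diagonal entries at most $\varepsilon$. As $R\succeq0$, all its entries have absolute value at most $\varepsilon$. Since $\Omega W'$ is a direct sum over the lines, $R$ is block-diagonal with respect to the lines.

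Put $F=(\mathrm{Id}-R)\Omega$. This matrix is block-diagonal, has norm at most 1, and vanishes on $W'$. In particular,
$$F=FM,\qquad F\mathbf 1_a=0.\tag{10}$$
Call $e\in\mathcal E$ *regular* if $\Omega_{ee}=1$ and row $e$ of $F\Pi$ has squared norm at most $10\kappa/D$. As $\|F\Pi\|_F^2\le\kappa\nu$, the second condition fails for at most $0.1\,\nu D$ incidences. So at least $\nu D/2$ incidences are regular.

**Part 2: The choice of $Z$.** For $e\in\mathcal E$ and $a\in A$, let $w_e(a)$ be the sum of $\Pi_{ee'}^2$ over all $e'$ in the block of $a$. Then $\sum_aw_e(a)=\Pi_{ee}$. For a point $b$, define
$$\rho_{e,b}=\Bigl(\sum_{a\ni b}w_e(a)-\max_{a\ni b}w_e(a)\Bigr)^{1/2}.$$
The number $\rho_{e,b}^4$ is at most the sum of $w_e(a)w_e(a')$ over the ordered pairs of distinct lines through $b$. Two lines share only one point, so
$$\sum_{b\in B}\rho_{e,b}^4\le\Pi_{ee}^2.\tag{11}$$

Given $Z$, let $\rho_e=\max_{b\in Z}\rho_{e,b}$, with $\rho_e=0$ if $Z$ is empty. Call $ab\in\mathcal E$ a *hole* if it is regular and $a\cap Z=\{b\}$. Each line has at most one hole. Let $A_i$ and $B_i$ be the sets of lines and points that occur in the support of $g_i$. We claim that some $Z$ has the following three properties.

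- (Z1) If $\operatorname{supp}g_i\subseteq\operatorname{supp}\sigma_Z$, then some $Z_i\subseteq Z$ with $|Z_i|\le L$ meets all lines of $A_i$, and $|\operatorname{supp}g_i|\le2DL^2$.
- (Z2) $\sum_e\rho_e^2\le32\kappa\nu/\sqrt D$.
- (Z3) There are at least $\nu/16$ holes.

Put each point into $Z$ independently with probability $1/(2D)$.

For (Z1), fix $i$. The inclusion of supports forces $Z$ to meet all lines of $A_i$ and to avoid $B_i$. Consider the following procedure. While some line of $A_i$ contains no selected point, reveal its unrevealed points one at a time until a point of $Z$ is found, and select that point. Abort if none is found.

Each round succeeds with conditional probability at most $\frac12$, so more than $L$ points are selected with probability at most $2^{-L}$. Every revealed point of $Z$ is selected. Hence the procedure does not abort if $Z$ meets all lines of $A_i$, and the selected points then serve as $Z_i$.

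If $|B_i|>2DL$, then $Z$ avoids $B_i$ with probability at most $e^{-L}$. Otherwise, when $|Z_i|\le L$, each point of $B_i$ lies outside $Z_i$ and thus on at most $L$ lines of $A_i$. This gives $|\operatorname{supp}g_i|\le2DL^2$. So (Z1) fails with probability at most $2(N+1)2^{-L}\le2^{-9}$.

By (11), we have $\mathbb E\rho_e^2\le(\mathbb E\rho_e^4)^{1/2}\le\Pi_{ee}/\sqrt D$. By Markov's inequality, (Z2) fails with probability at most $\frac1{32}$.

A regular incidence is a hole with probability $\frac1{2D}(1-\frac1{2D})^{D-1}\ge\frac1{4D}$. The number of holes thus has mean at least $\nu/8$, and it never exceeds $\nu$. So (Z3) holds with probability at least $\frac1{16}>\frac1{32}+2^{-9}$, which proves the claim.

Fix such a set $Z$. Write $\sigma_Z=\sum_ix^i$, where each $x^i$ is a positive multiple of $g_i$ and unused indices are omitted. By nonnegativity, (Z1) applies to every index in this sum.

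**Part 3: The rescaled terms are short.** Fix $i$, and let $y=Mx^i$. This vector is supported on the blocks of $A_i$, and $y=\Pi y=\sum_a\Pi y_a$.

For $e\in\mathcal E$, choose through each $b\in Z_i$ a line that maximizes $w_e$. Let $y'(e)$ be the sum of $(\Pi y_a)(e)$ over the set of chosen lines, and let $y''=y-y'$. At most $L$ lines are chosen for each $e$, so Lemma 3.3 gives
$$\|y'\|^2\le L\sum_a\|\Pi y_a\|^2\le\tfrac14\|y\|^2.$$
The remaining lines of $A_i$ have total $w_e$-weight at most $L\rho_e^2$. By the Cauchy–Schwarz inequality, $|y''(e)|\le\sqrt L\,\rho_e\|y\|$. Substituting both estimates into $\|y\|^2=\langle y,y'\rangle+\langle y,y''\rangle$, we obtain
$$\|Mx^i\|\le2\sqrt L\sum_e\rho_e\,|(Mx^i)(e)|.$$

The $x^i$ are nonnegative, and their sum is at most 1 in every coordinate. Hence $\sum_i|(Mx^i)(e)|\le\sum_{e'}|M_{ee'}|$. Each row of $\mathrm{Id}-M$ has at most $D$ nonzero entries. The vector of these row sums therefore has norm at most
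$$\sqrt{\nu D}+\sqrt D\,\|\mathrm{Id}-M\|_F\le\sqrt{\nu D}+\sqrt{4L\kappa\nu D}\le3\sqrt{L\kappa\nu D}.$$
With (Z2) and the Cauchy–Schwarz inequality, it follows that
$$\sum_i\|Mx^i\|\le34\,L\kappa\nu D^{1/4}.\tag{12}$$

**Part 4: The holes.** Fix $i$, and let $x=x^i$ and $y=Mx$. Let $s_a$ be the number of nonzero entries of $x_a$. By (Z1), $\sum_as_a\le2DL^2$. We bound $|(Fx)(e)|$ for a hole $e$ on a line $a$, distinguishing two cases.

*Case 1: $s_a>1/(2\varepsilon)$.* There are at most $4\varepsilon DL^2=40L^3\kappa$ such lines. By (10), $Fx=F\Pi y$. As $e$ is regular, $|(Fx)(e)|\le\sqrt{10\kappa/D}\,\|y\|$.

*Case 2: $s_a\le1/(2\varepsilon)$.* The vector $z=\Omega x_a$ has at most $s_a$ nonzero entries, so
$$\|Rz\|^2=\langle z,Rz\rangle\le\varepsilon\|z\|_1^2\le\tfrac12\|z\|^2.$$
With (10), this gives $\|z\|^2\le2\|(\mathrm{Id}-R)z\|^2=2\|Fy_a\|^2\le2\|y_a\|^2$. Since $\sigma_Z(e)=0$, we have $z(e)=0$. Therefore
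$$|(Fx)(e)|=|(Rz)(e)|\le\varepsilon\|z\|_1\le\varepsilon\sqrt{2s_a}\,\|y_a\|.$$
Over all holes of this case, these terms add up to at most $2\varepsilon L\sqrt D\,\|y\|=20L^2\kappa D^{-1/2}\|y\|$.

As $L\ge10$ and $\kappa\ge1$, the two cases give
$$\sum_{e\text{ hole}}|(Fx^i)(e)|\le130\,L^3\kappa^{3/2}D^{-1/2}\,\|Mx^i\|.\tag{13}$$

On the other hand, $(\sigma_Z)_a=\mathbf 1_a-\mathbf 1_e$ if $e$ is a hole on $a$. By (10), $(F\sigma_Z)(e)=-(1-R_{ee})\le-\frac12$. Combining this with (Z3), (12) and (13), we get
$$\frac\nu{32}\le\sum_i\sum_{e\text{ hole}}|(Fx^i)(e)|\le130\cdot34\,L^4\kappa^{5/2}\,\nu D^{-1/4}.$$
This implies $\kappa\ge D^{1/10}/(120L^{8/5})$. □

**Corollary 5.2.** *On the graphs $G_D$, both for $T=\{s,t\}$ and for $T=V$, every formulation with $n^{O(1)}$ inequalities that reaches the node-cut bound for all 0/1 weights has $\Omega(n^{21/20}/\log^{8/5}n)$ variables. The same bound holds for every extended formulation with $n^{O(1)}$ inequalities of the perfectly matchable subgraph polytope of the incidence graph $(A\cup B,\mathcal E)$.*

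*Proof.* The first statement follows from Theorem 5.1 and (3).

The polytope in the second statement, introduced by Balas and Pulleyblank [1], is the convex hull of the characteristic vectors of the node sets of matchings. It contains $\chi^{\{a,b\}}$ for each $ab\in\mathcal E$. The inequality $y(A(Z))-y(Z)\ge0$ is valid for it and has slack $\sigma_Z(ab)$ at this point. As in Lemma 3.1, an extended formulation therefore yields a space $W$ of dimension at most $q+1$ that contains all $\mathbf 1_a$, together with $N+1$ nonnegative functions in $W$ whose cone contains every $\sigma_Z$. The proof of Theorem 5.1 uses nothing else about the formulation. □

## 6 Conclusion

We have shown that the exponential number of inequalities in the model of Bley, Ljubić and Maurer is, in the worst case, the price of being both thin and strong. On the sparse graphs of Section 4, a compact weight-independent formulation either has almost as many variables as a multi-commodity flow model or loses a polynomial factor in its bound. Our results do not restrict preprocessing that uses the weights, nor cutting plane methods that draw on an exponential family of inequalities.

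Several gaps remain. For dense graphs, the worst-case exponent of the number of variables in a compact formulation of full strength lies between 2 and 3. For the separators of Section 5 it lies between $21/20$ and the value $3/2$ given by a single $s,t$-flow. Finally, Theorem 5.1 allows no loss in the bound. We do not know whether thin compact formulations can come within a constant factor of the node-cut bound when there are two terminals or when $T=V$.

## References

[1] E. Balas and W. R. Pulleyblank. "The perfectly matchable subgraph polytope of a bipartite graph." In: *Networks* 13 (1983), pp. 495–516.

[2] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes." In: *Proceedings of STOC*. 2011.

[3] A. Bley, I. Ljubić, and O. Maurer. *A Node-Based ILP Formulation for the Node-Weighted Dominating Steiner Problem*. Manuscript, October 2015.

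[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. "Approximate constraint satisfaction requires large LP relaxations." In: *Journal of the ACM* 63 (2016), 34:1–34:22.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. "Uniform sampling for matrix approximation." In: *Proceedings of ITCS*. 2015.

[6] M. Conforti, M. Di Summa, and Y. Faenza. "Balas formulation for the union of polytopes is optimal." In: *Mathematical Programming* 180 (2020). arXiv:1711.00891.

[7] A. Ene, N. Korula, and A. Vakilian. *Connected Domatic Packings in Node-capacitated Graphs*. arXiv:1305.4308. 2013.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. "Exponential lower bounds for polytopes in combinatorial optimization." In: *Journal of the ACM* 62 (2015), 17:1–17:23.

[9] M. Fischetti et al. "Thinning out Steiner trees: a node-based model for uniform edge costs." In: *Mathematical Programming Computation* 9 (2017), pp. 203–229.

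[10] N. Gillis and F. Glineur. "On the geometric interpretation of the nonnegative rank." In: *Linear Algebra and its Applications* 437 (2012). arXiv:1009.0880.

[11] M. X. Goemans and Y.-S. Myung. "A catalog of Steiner tree formulations." In: *Networks* 23 (1993), pp. 19–28.

[12] R. Impagliazzo, C. Moore, and A. Russell. "An entropic proof of Chang's inequality." In: *SIAM Journal on Discrete Mathematics* 28 (2014), pp. 173–176.

[13] V. Kaibel and S. Weltge. "Lower bounds on the sizes of integer programs without additional variables." In: *Mathematical Programming* 154 (2015), pp. 407–425.

[14] Y. Li, X. Sun, C. Wang, and D. P. Woodruff. "On the communication complexity of linear algebraic problems in the message passing model." In: *Proceedings of DISC*. 2014.

[15] A. A. Sherstov and A. A. Storozhenko. *The Communication Complexity of Approximating Matrix Rank*. arXiv:2410.20094. 2024.

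[16] X. Sun and C. Wang. "Randomized communication complexity for linear algebra problems over finite fields." In: *Proceedings of STACS*. 2012.

[17] R. T. Wong. "A dual ascent approach for Steiner tree problems on a directed graph." In: *Mathematical Programming* 28 (1984), pp. 271–287.

[18] M. Yannakakis. "Expressing combinatorial optimization problems by linear programs." In: *Journal of Computer and System Sciences* 43 (1991), pp. 441–466.

[19] *A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope*. arXiv:2612.14834. 2026.
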